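\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Gossiping with Finite Headers: The Header--Freshness Trade-Off in Fully Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source and $n$ end-nodes that gossip over a fully connected network with Poisson contacts. The known freshness laws for this network assume that packets carry unbounded version numbers. We determine what is possible when a packet carries one of $M\ge2$ header values, and nodes can store and forward payloads but cannot inspect, compare or combine them. Let $\rho$ be the ratio of the version change rate to the gossip rate. For fixed $\rho<1$, we show that the best binary freshness is $\Theta(n^{-\rho}\min\{1,M/\log n\})$. Thus, $\log_2\log n+O(1)$ header bits are necessary and sufficient to match version numbers within a constant factor. The converse allows unlimited memory, synchronized clocks, shared randomness and node identities. For $\rho\ge1$, one bit suffices when clocks are synchronized. Next, we show that for $M\ge4$ the optimal orders are attained by end-nodes that have no clock and store a single packet. Finally, for fixed $M$ and end-nodes that use neither the identities of their partners nor the times of their own transmissions, we show that the smallest version age is $\big(1+\frac{1}{2(M-1)}+o(1)\big)\rho\log n$.
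\end{abstract}

\section{Introduction}
Gossip lets a slow source keep a large population informed, because the receivers pass updates on to each other. Its timeliness can be measured by the age of information \cite{Kaul12}, by the version age, which counts the versions that a node is missing \cite{Yates21}, or by the binary freshness, which is the probability that a node holds the current version \cite{Cho03,BBU21}. Let $\rho$ be the rate of version changes divided by the gossip rate of a node. In a fully connected network of $n$ end-nodes, the version age is $(1+o(1))\rho\log n$ \cite{Yates21}. Bastopcu, Buyukates and Ulukus \cite{BBU21} found that the binary freshness has order $n^{-\rho}$, $\frac{\log n}{n}$ or $\frac1n$, according to whether $\rho<1$, $\rho=1$ or $\rho>1$.

In the analysis of \cite{BBU21}, the state of a node is one bit, fresh or stale, and a receiver takes the maximum of two bits. However, no node can observe this bit, since a copy becomes stale without notice. The maximum is computed by comparing version numbers, which grow without bound. This raises a basic question: how much must nodes tell each other \emph{about} their data in order to stay fresh?

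Our goal is to answer this question for the fully connected network. The closest works are \cite{Yates21,BBU21}, whose contact model we keep. Later works vary the topology \cite{Srivastava24,MM24}, let an adversary alter time stamps \cite{Timestomp}, adapt the contact rates \cite{ASUMAN}, or slice and code the payload \cite{Slicing}; see \cite{Survey} for a survey. To our knowledge, none of them bounds freshness in terms of header size. Short labels are a classical topic in distributed computing. Reference \cite{IsraeliLi} introduces bounded time stamps, and \cite{Karp00} attaches small counters to rumors to stop their spread. References \cite{BKN17,DK18} broadcast a changing bit with constant-size messages or states, and \cite{AAG18} bounds the number of states needed for fast majority computation. In these last three works, the information to be spread is part of the label. In our problem, the label has to steer a payload that the nodes cannot read.

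In this work, we first characterize, up to constant factors, the best binary freshness with $M$ header values over all store-and-forward protocols on the given contacts. The transition at $\rho=1$ found in \cite{BBU21} is also a transition in header size. For $\rho\ge1$, two values suffice. For $\rho<1$, freshness is proportional to $M$ until $M$ reaches $\log n$. The main contribution is the converse, which shows that memory, clocks and identities cannot replace header bits. Then, we attain the same orders for $M\ge4$ without clocks at the end-nodes. Finally, for a natural class of anonymous protocols, we find the exact leading constant of the version age. It exceeds that of unbounded version numbers by a factor $3/2$ with one bit, and $7/6$ with two bits.

\section{Freshness with Finite Headers}\label{sec:model}
We take the gossip rate as the unit of rate and write $L=\log n$ for the natural logarithm. The version at the source changes as a Poisson process with rate $\rho$. The source contacts each end-node with rate $\frac1n$, and each end-node contacts each other end-node with rate $\frac1{n-1}$. All these processes are independent and Poisson.

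A contact carries one packet, made of a \emph{header} in $\{0,\dots,M-1\}$ and a \emph{payload}. If a protocol lets a node decline to send, this counts as one of the header values. The source sends its current version. An end-node copies the payload of a packet that it has stored. Tracing these copies back gives the \emph{route} of a packet, and the time at which the route left the source is its \emph{origin}. Initially, each end-node stores a packet that is one version old, with origin $-1$.

The \emph{log} of a node lists the times, directions, partners and headers of all its past contacts. It contains nothing about payloads. A \emph{protocol} tells each end-node which header and which stored packet to send, and which stored packet to \emph{select} as its own copy. These choices are measurable functions of the time, the node's identity and log, the identity of the receiver when sending, and a random seed known to all nodes. The header of the source may also depend on past version changes. A node may store every packet that it receives.

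The freshness of a protocol is the upper limit of the time average of the expected fraction of end-nodes whose selected packet holds the current version. Let $F^*(n,M)$ be its supremum over all protocols. In Theorem~\ref{thm:main}, we characterize this quantity.

\begin{theorem}\label{thm:main}
Fix $\rho>0$. As $n\to\infty$, uniformly in $M\ge2$,
\begin{align}
F^*(n,M)=\begin{cases}
\Theta\big(n^{-\rho}\min\{1,\frac{M}{\log n}\}\big), & \rho<1,\\[2pt]
\Theta\big(\frac{\log n}{n}\big), & \rho=1,\\[2pt]
\Theta\big(\frac1n\big), & \rho>1.
\end{cases}
\end{align}
\end{theorem}

We prove the lower bounds in Section~\ref{sec:samples} and the main upper bound in Section~\ref{sec:converse}. Throughout, $n$ is large. The positive constants $c,C$ may depend on $\rho$, but not on $n$ or the protocol, and not on $M$ before Section~\ref{sec:age}.

A \emph{path} is a sequence of contacts at increasing times, each leaving the node at which the previous one arrived. A node \emph{reaches} itself and the endpoints of its paths. In time $h$, the expected number of paths with $r$ contacts from a given node is $h^r/r!$. The number of nodes reached is dominated by the size of a Yule tree, in which every individual gives birth with rate $1$. This size has mean $e^h$ and $p$th moment at most $p!\,e^{ph}$.

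Let $q(h)\le\min\{1,e^h/n\}$ be the probability that the source reaches a given end-node in time $h$. An end-node can be fresh only if it has been reached since the last version change. With version numbers, this condition is also sufficient; see \cite{MM24} for this path description. Hence,
\begin{align}\label{eq:Finf}
F^*(n,M)\le F_\infty\triangleq\int_0^\infty\rho e^{-\rho h}q(h)\,dh .
\end{align}
This gives the upper bounds of Theorem~\ref{thm:main}, except for the factor $M/\log n$.

\section{Sample Protocols and Their Freshness}\label{sec:samples}
\subsection{The Epoch Rule}
We divide time into epochs of length $\theta\ge1$ and fix a lifetime $\tau\ge L$. A packet belongs to epoch $\kappa$ if its origin lies in $[\kappa\theta,(\kappa+1)\theta)$. Under the \emph{epoch rule}, an end-node keeps one packet, forwards it until time $\kappa\theta+\tau$, and replaces it only by a packet of a later epoch. If the source reaches an end-node during $[\kappa\theta,\kappa\theta+\tau)$, then from that time on the end-node holds a packet with origin at least $\kappa\theta$. The rule ignores version changes, so a packet whose origin is $a$ time units ago is fresh with probability $e^{-\rho a}$.

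Measure time from the start of an epoch, and let $0\le a\le\phi$. Let $N$ count the end-nodes reached by the source so far. Let $N'$ count those whose chain of first arrivals left the source after time $\phi-a$. After that time, $N'$ increases with rate at least $(N'+1)(1-N/n)$. At time $\phi-a+r$, the Cauchy--Schwarz inequality gives $\E[(N'+1)N]\le2e^{\phi-a+2r}$. Solving the resulting differential inequality, at time $\phi$ we have
\begin{align}\label{eq:growth}
\E[N']+1\ge e^a\left(1-2e^\phi/n\right).
\end{align}

First, let $\rho<1$. With $a=\phi=L-2$, (\ref{eq:growth}) gives $q(L-2)\ge c$. Thus, between $L-2$ and $L-1$ time units after the start of each epoch, an end-node is fresh with probability at least $cn^{-\rho}$. The freshness is therefore at least $cn^{-\rho}/\theta$.

Second, let $\rho\ge1$ and $L\le\theta\le20L$. At a time $\phi\in[L/2,L-2]$ of an epoch, (\ref{eq:growth}) shows that an end-node is fresh with probability at least
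\begin{align}
\frac1n\int_2^\phi\rho e^{-\rho a}\left(\frac{e^a}{2}-1\right)da .
\end{align}
These times form a constant fraction of all times. Hence, the freshness is at least $cL/n$ for $\rho=1$ and $c/n$ for $\rho>1$.

\subsection{End-Nodes with Clocks}\label{sec:clocks}
Let $\tau=m\theta$ for an integer $m\le M-1$, so that at most $m$ epochs are being forwarded at any time. A packet of epoch $\kappa$ is sent with header $1+(\kappa\bmod m)$, from which the receiver recovers $\kappa$ using its clock. An expired packet is sent with header $0$ and is ignored. We take $\tau=L$, with $m=\min\{M-1,\lfloor L\rfloor\}$ for $\rho<1$ and $m=1$ for $\rho\ge1$. This proves all lower bounds in Theorem~\ref{thm:main}.

\subsection{End-Nodes without Clocks}
Without clocks, labels must be reused cyclically, and a rare late packet can put them out of order. The next protocol recovers from such errors. It uses the three-cycle of bounded time stamps \cite{IsraeliLi}. Cyclic dominance is also used for broadcasting in \cite{DK18}, and the product identity in the proof goes back to \cite{Itoh73}.

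\begin{theorem}\label{thm:noclock}
For $M\ge4$, the orders in Theorem~\ref{thm:main} are attained by a protocol in which only the source has a clock, and an end-node remembers only one packet with its header. For $M\ge C\log n$, such a protocol attains $(1-o(1))F_\infty$.
\end{theorem}

\begin{Proof}
When the source has reached $k$ end-nodes, it reaches the next with rate $r_k\ge(k+1)(n-k)/n\ge1$, so that
\begin{align}\label{eq:rates}
\frac1{r_k}\le\frac1{k+1}+\frac1{n-k}.
\end{align}
As in \cite{Janson99}, the time $T$ to reach all end-nodes is a sum of independent exponentials. Thus, $\E[e^{T/2}]\le\exp(\sum_k1/r_k)\le Cn^2$, and $T>20L$ has probability $O(n^{-8})$. The same holds for spreading from an end-node.

A header is either null or a pair of a color in $\mathbb{Z}_3$ and an index in $\{0,\dots,m-1\}$, where $3m+1\le M$. End-nodes start with the pair $(0,0)$ and always send their stored packet. An end-node of color $\gamma$ adopts a packet of color $\gamma+1$, or of color $\gamma$ with a larger index, and ignores all others. The source repeats the following cycle. It sends null headers for time $n^2$, and then runs $n^3$ rounds of length $20L$. Round $r$ uses color $r\bmod3$ and is split into $m$ epochs with increasing indices.

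During the pause, the color counts $N_0,N_1,N_2$ satisfy
\begin{align}
\frac{d}{dt}\E[N_0N_1N_2]=-\frac{3}{n-1}\E[N_0N_1N_2].
\end{align}
Hence, except with probability $O(n^{-8})$, one color dies out by time $n^2/2$, and a single color $\gamma$ remains at the end of the pause. No color changes until the first round of color $\gamma+1$, which is among the first three. Except with probability $O(n^{-5})$, every round reaches all end-nodes. On this event, from that round on, the protocol follows the epoch rule with $\theta=20L/m$ and $\tau=\infty$. The pauses and the first three rounds take a fraction $o(1)$ of the time. The first claim follows with $m=\min\{\lfloor(M-1)/3\rfloor,\lfloor L\rfloor\}$ for $\rho<1$ and $m=1$ otherwise.

For the second claim, let the index be the number of version changes in the current round, capped at $m-1$. If $m\ge CL$, the cap is reached in a cycle with probability $O(n^{-5})$. Otherwise, a newer version always wins a comparison. The freshness is then at least $(1-o(1))F_\infty-O(n^{-5})$, and $F_\infty\ge c/n$.
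\end{Proof}

\section{Freshness under Arbitrary Protocols}\label{sec:converse}
In this section, we show that $F^*(n,M)\le Cn^{-\rho}M/L$ for $\rho<1$. To be useful, a payload must multiply at almost the full rate for time $L$. Two payloads sent under the same header are treated alike afterwards, so the one with more copies fills the network first. Thus, a header value can serve about one origin at a time, while $L$ time units of origins are in transit. The proof has to rule out two ways around this. The meaning of a header may vary with time and identities, and headers might be reserved for payloads that happened to spread unusually fast.

\subsection{Reduction to Cohorts}
For an integer $i\ge0$, \emph{cohort} $i$ consists of the packets with origin in $[i,i+1)$. Suppress all version changes after time $i+1$. In this modified system, let $G_i(y)$ be the expected fraction of end-nodes whose selected packet at time
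\begin{align}
S=i+L+y
\end{align}
belongs to cohort $i$. Counting paths gives $G_i(y)\le\min\{1,e^y\}$. A \emph{block} is a set of $\ell=\lfloor L/100\rfloor$ consecutive cohorts.

\begin{lemma}\label{lem:block}
For every protocol, every block, and $|y|\le\sqrt L$,
\begin{align}
\sum_{i\in\text{block}}G_i(y)\le CM(1+|y|)^3\min\{1,e^y\}.
\end{align}
\end{lemma}

This lemma implies the converse. A packet of cohort $i$ is fresh at time $S$ only if no version change occurs in $[i+1,S]$. Hence, cohort $i$ adds at most $e^\rho n^{-\rho}\int e^{-\rho y}G_i(y)\,dy$ to the time integral of the freshness. Since $0<\rho<1$, the range $|y|>\sqrt L$ adds $O(e^{-c\sqrt L})$ to the integral over $y$. By Lemma~\ref{lem:block}, the remaining range adds at most $CM$ per block. Dividing by $\ell$ completes the proof of Theorem~\ref{thm:main}.

It remains to prove Lemma~\ref{lem:block}. We measure time from the start of the block, so that its cohorts are $i=0,\dots,\ell-1$, and we observe them in the window $J=[4\ell,5\ell]$.

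\subsection{A Branching Description}
Let $\Pi$ be a Poisson family of contacts between end-nodes in $[0,5\ell]$. Let $\omega$ consist of $\Pi$, the seed, the version changes, and all contacts before time $0$. The \emph{background run} executes the protocol on $\omega$, with no source contacts after time $0$.

Independently, let $\mathcal T$ be a Yule tree on $[0,5\ell]$ whose root is the source. Every other individual has an independent uniform end-node as its \emph{label}. The \emph{spliced run} uses the following contacts. Each birth is a contact from the parent's label to the child's label. A contact of $\Pi$ is kept unless it leaves the label of an individual that is already born. After time $5\ell$, we use independent Poisson contacts. Up to the first repeated label, this only gives each node a new Poisson clock when the source reaches it. Thus, the true system can be coupled to equal the spliced run whenever the labels are distinct.

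We call a family of individuals \emph{good} if their labels are distinct and no nonempty path of $\Pi$ leads from a label to a label. For $N$ individuals with independent uniform labels, counting paths gives
\begin{align}\label{eq:bad}
\Pr(\text{not good})\le CN^2e^{5\ell}/n .
\end{align}
In particular, $\mathcal T$ is good except with probability $Ce^{15\ell}/n$.

If $\mathcal T$ is good, every node that contacts a label through $\Pi$ has the same log as in the background run. The log of an individual then consists of its background receptions, its background transmissions before its birth, and its contacts in the tree. We use this rule to define an \emph{ideal} log for each individual, and an ideal packet for each birth, whether or not $\mathcal T$ is good.

We also give each individual a \emph{record}. A newborn inherits the record of its parent. Each birth then adds its time and the child's label to both records, marked as sent or received. Given $\omega$, the ideal log of an individual and the origins of its packets are functions of its record.

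Let $\mathcal G$ be generated by $\omega$ and by $\mathcal T$ up to time $4\ell$. A birth is \emph{late} if both the child and the parent are born in $J$. Its \emph{context} is $z=(t,x,x')$, where $t$ is its time and $x,x'$ are the labels of the parent and the child. Let $dz$ be Lebesgue measure on $J$ times the uniform distribution on pairs, so that its total mass is $\ell$.

Let $\mu_{ij}(z)\,dz$ be the expected number, given $\mathcal G$, of late births with context in $dz$ whose ideal packet has header $j$ and belongs to cohort $i$. The late births that stem from one individual $v$ alive at time $4\ell$ have intensity at most $e^{t-4\ell}dz$. Therefore,
\begin{align}\label{eq:w}
w_{ij}(z)\triangleq e^{i-t}\mu_{ij}(z)=e^{-(4\ell-i)}\sum_vg_v .
\end{align}
Here, $v$ ranges over the individuals alive at time $4\ell$ that stem from births of the root after time $i$. For fixed $(i,j,z)$, the weight $g_v\in[0,1]$ is a function of $\omega$ and the record of $v$. Suppressing the version changes after time $i+1$ does not affect $\mu_{i'j}$ for $i'\le i$. Thus, we can use the same variables $\mu_{i'j}$ in all the modified systems that need them.

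When the sum below is positive, we define the \emph{level}
\begin{align}
k_{ij}(z)=\Big\lfloor i-t+\log\sum_{i'=0}^{i}\mu_{i'j}(z)\Big\rfloor .
\end{align}
It is strictly increasing in $i$. Hence, for every $z$, $j$ and $k$,
\begin{align}\label{eq:onelevel}
\sum_i\one\{k_{ij}(z)=k\}\le1 .
\end{align}

\subsection{Early Luck Cannot Be Selected}
The next lemma shows that decisions based on records cannot concentrate a cohort on the rare event that its tree is large.

\begin{lemma}\label{lem:luck}
Run a labeled Yule tree for time $a$. Give each individual a weight $g_v\in[0,1]$ that depends only on its final record, and let $w=e^{-a}\sum_vg_v$. Then, $\E[w^2]\le400\,\E[\min\{w,1\}]$.
\end{lemma}

\begin{Proof}
Let $W=\sum_vg_v$. For $v$ alive at time $r$, let $W_v(r)$ be the total weight of $v$ and the individuals that stem from its births after $r$. Given the tree up to time $r$, these variables are independent. Their conditional means satisfy $u_v(r)\le e^{a-r}$. Conditioning on the next birth of $v$ shows that $u_v$ is continuous between the births of $v$. The martingale $U(r)=\sum_vu_v(r)$ ends at $W$. When $v$ gives birth to $v'$ at time $r$, its jump $\Delta U$ satisfies $u_v(r)+u_{v'}(r)=u_v(r-)+\Delta U$.

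Each pair of individuals is separated by exactly one birth. Summing over births,
\begin{align}
\E[W^2]&\le\E[W]+2\,\E\sum u_v(r)u_{v'}(r)\nonumber\\
&\le\E[W]+\tfrac12\,\E\sum\big(u_v(r-)+\Delta U\big)^2\nonumber\\
&\le\E[W]+\tfrac32\,\E\sum u_v(r-)^2+\tfrac34\,\E\sum(\Delta U)^2 .\nonumber
\end{align}
Births occur with rate $1$, so
\begin{align}
\E\sum u_v(r-)^2\le\int_0^ae^{a-r}\E[U(r)]\,dr\le e^a\E[W].\nonumber
\end{align}
Also, $\E\sum(\Delta U)^2\le\E[W^2]<\infty$. It follows that $\E[w^2]\le10\,\E[w]$. Inserting $w\le20\min\{w,1\}+w^2/20$ gives the result.
\end{Proof}

Fix $z$, $j$ and $k\ge0$, and let $A_i$ be the event that $\sum_{i'<i}\mu_{i'j}\le e^{t-i+k+1}$. This event is determined by $\omega$ and the subtrees of the root's children born before time $i$. Given these, Lemma~\ref{lem:luck} applies to (\ref{eq:w}). If $i^*$ is the last index for which $A_i$ holds, then $w_{ij}\le e^{k+1-(i^*-i)}$ for all $i<i^*$. Thus, $\sum_i\min\{w_{ij},1\}\one_{A_i}\le k+3$. Since $k_{ij}=k$ implies $A_i$, we obtain
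\begin{align}\label{eq:luck}
\sum_i\E\big[w_{ij}^2\one\{k_{ij}=k\}\big]\le400(k+3),\qquad k\ge0 .
\end{align}

\subsection{Packets with Equal Headers Have Equal Futures}
Fix $i$ and $|y|\le\sqrt L$, and work in the system that defines $G_i(y)$. For a late birth $\beta$, let $z_\beta$ and $j_\beta$ be its context and ideal header. Let $d(\beta)$ be the number of end-nodes whose selected packet at time $S$ has $\beta$ on its route, with $d(\beta)=0$ if $\mathcal T$ is not good.

A good tree has at most $n+1$ individuals. Given $\mathcal G$, the probability that the tree is good and has a chain of $r$ successive births in $J$ is thus at most $(n+1)\ell^r/r!$. Hence, the longest such chain has conditional mean at most $C\ell$, and
\begin{align}\label{eq:budget}
\E\Big[\sum_\beta d(\beta)\,\Big|\,\mathcal G\Big]\le Cn\ell .
\end{align}
In Lemma~\ref{lem:value}, we show that the mean of $d(\beta)$ depends, up to a small error, only on the context and the header, and not on the cohort.

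\begin{lemma}\label{lem:value}
There is a $\mathcal G$-measurable function $V(z,j)\in[0,e^{S-t}]$ with the following property. For every $\mathcal G$-measurable $\varphi(z,j)\in[0,1]$ and every $0\le i'\le i$, the quantities
\begin{align}\label{eq:value}
\E\sum_\beta\varphi(z_\beta,j_\beta)d(\beta)\quad\text{and}\quad\E\int\sum_j\varphi\,\mu_{i'j}V\,dz
\end{align}
differ by at most $ne^{-\ell/2}$, where $\beta$ ranges over the late births whose ideal packet belongs to cohort $i'$.
\end{lemma}

\begin{Proof}
For $z=(t,x,x')$, add to $\mathcal T$ an independent Yule tree $\mathcal Y$ whose root has label $x'$ and is born at time $t$. Give this root a packet with header $j$, logged as coming from $x$. We call the spliced run of the two trees the \emph{injected run}. Let $d^*$ count the end-nodes whose selected packet at time $S$ is the injected packet or descends from it. We set $d^*=0$ unless the two trees together are good, and define $V(z,j)=\E[d^*\mid\mathcal G]$. In a good run, the copies stay in $\mathcal Y$ until time $5\ell$, so $V\le e^{S-t}$.

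We use the Mecke equation \cite[Thm.~4.1]{LP17}: a Poisson process $\eta$ with intensity $m$ satisfies $\E\sum_{p\in\eta}f(p,\eta)=\int\E f(p,\eta\cup\{p\})\,m(dp)$ for $f\ge0$. Applying it along the ancestry of $\beta$, we rewrite the sum over late births as a sum over $v$ alive at time $4\ell$ and over $r\ge2$, and an integral over $t_1<\dots<t_r$ in $J$. The integrand is evaluated in the tree $\mathcal T^+$, obtained by attaching to $v$ a chain of births at these times. Each new individual has a uniform label and independent Yule offspring. The last birth is $\beta$, and we use the subtree of its child as $\mathcal Y$. Only individuals $v$ other than the root contribute.

Let $\mathcal T'$ be $\mathcal T$ with the offspring of $v$ after time $4\ell$ resampled. Compute $d^*$ from $\mathcal T'$ and $\mathcal Y$, with context $z_\beta$ and header $j_\beta$, using the same contacts after time $5\ell$ as for $d(\beta)$. Given $\mathcal G$ and $z_\beta$, these ingredients are independent of the record of the child of $\beta$ at its birth. This record determines the header and the cohort. Hence, replacing $d(\beta)$ by $d^*$ turns the first quantity in (\ref{eq:value}) into exactly the second. It remains to sum and integrate $\E|d(\beta)-d^*|$.

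First, suppose that the individuals of $\mathcal T^+$ and $\mathcal T'$ together are not good. Both counts are at most $n$, and the chains of length $r$ have measure $\ell^r/r!$. By (\ref{eq:bad}) and the third moment of a Yule tree, this case contributes at most
\begin{align}
C\sum_r\frac{\ell^r}{r!}\,r^2e^{20\ell}\le C\ell^2e^{21\ell}\le n^{1/4}.
\end{align}

Next, suppose that they are good. Let $\mathcal A$ consist of $v$ and all individuals that stem from its births after time $4\ell$ in $\mathcal T^+$ or $\mathcal T'$, except those in $\mathcal Y$. Let $\mathcal B$ be the set of end-nodes that the labels of $\mathcal A$ reach through $\Pi$ during $J$. By goodness, $\mathcal B$ contains no other label. The root of $\mathcal Y$ logs the same reception in both runs. Therefore, at time $5\ell$ the logs of the two runs agree outside $\mathcal B$, and the labels of $\mathcal Y$ hold the same copies of the packet in question. An end-node counted in exactly one of $d(\beta)$ and $d^*$ must then be reached during $[5\ell,S]$ both from $\mathcal B$ and from $\mathcal Y$.

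For two distinct end-nodes, the expected number of end-nodes that both reach in time $h$ is at most $2e^{2h}/(n-1)$. To see this, sum over all $n(n-1)$ ordered pairs, and note that the number of end-nodes that reach a given one has second moment at most $2e^{2h}$. Moreover, given $v$ and the birth times,
\begin{align}
\E\big[|\mathcal B||\mathcal Y|\big]\le(r+1)e^{2\ell}e^{5\ell-t_r}.\nonumber
\end{align}
The sum over $r$ and integral over $t_1,\dots,t_r$ of $(r+1)e^{5\ell-t_r}$ is at most $C\ell^2e^\ell$. The expected number of choices of $v$ is at most $e^{4\ell}$. As $S\le\ell+L+y$, this case contributes at most
\begin{align}
C\ell^2e^{7\ell}e^{2(S-5\ell)}/n\le C\ell^2ne^{2y-\ell}.
\end{align}
The two contributions add up to less than $ne^{-\ell/2}$.
\end{Proof}

\subsection{Proof of Lemma~\ref{lem:block}}
Let $T_{ik}$ be the set of contexts $z$ with $k_{ij}(z)=k$ for some $j$. We call level $k$ \emph{heavy} for cohort $i$ if $T_{ik}$ has measure more than $\ell/(40(1+k^2))$, and denote this $\mathcal G$-measurable event by $H_{ik}$. By (\ref{eq:onelevel}), the measures of the sets $T_{ik}$ sum over $i$ to at most $M\ell$. Thus,
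\begin{align}\label{eq:heavy}
\sum_i\one_{H_{ik}}\le40M(1+k^2).
\end{align}
Let $\mathcal E_i$ be the union of $T_{ik}$ over the levels that are not heavy. Its measure is at most $\ell/10$.

We first show that few routes stay mostly in $\mathcal E_i$. Fix $v$ alive at time $4\ell$. Given $\mathcal G$, the expected number of chains of births from $v$ in $J$ with a given property is $e^\ell$ times the probability of that property for a random chain. This random chain has rate-$1$ Poisson birth times and independent uniform labels. Given the times, its even-numbered late births have independent uniform label pairs. The number of them in $\mathcal E_i$ is therefore dominated by a Poisson variable with mean $\ell/10$, and the same holds for the odd-numbered ones. Hence, except with probability $e^{-c\ell}$, the chain has at least $\ell/2$ late births outside $\mathcal E_i$. The exceptional chains lead to at most $e^{S-i-c\ell}=ne^{y-c\ell}$ routes of cohort $i$ in expectation.

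Every other end-node counted by $G_i(y)$ in a good run adds at least $\ell/2$ to the sum of $d(\beta)$ over the late births of cohort $i$ outside $\mathcal E_i$. Outside $\mathcal E_i$, all levels are heavy. By Lemma~\ref{lem:value},
\begin{align}\label{eq:GB}
G_i(y)\le n^{-c}+2\sum_{k\in\mathbb Z}B_{ik},
\end{align}
where, with $V$ the function that belongs to $i$ and $y$,
\begin{align}
B_{ik}=\frac1{n\ell}\,\E\Big[\one_{H_{ik}}\int\sum_{j:\,k_{ij}=k}\mu_{ij}V\,dz\Big].
\end{align}
We bound $B_k=\sum_iB_{ik}$ in three ways.

First, $\mu_{ij}V/n\le e^yw_{ij}$. At level $k$, we have both $w_{ij}\le e^{k+1}$ and $w_{ij}\le1+w_{ij}^2$. From (\ref{eq:onelevel}) and (\ref{eq:luck}),
\begin{align}\label{eq:B1}
B_k\le CM(1+k^2)\,e^y\min\{1,e^k\}.
\end{align}

Second, for $0<\alpha\le1$, consider the part of $B_{ik}$ on which $\mu_{ij}\le\alpha\sum_{i'\le i}\mu_{i'j}$. We replace $\mu_{ij}$ by this bound and apply Lemma~\ref{lem:value} to each $i'\le i$ with $\varphi=\one_{H_{ik}}$. By (\ref{eq:budget}), this part is at most $\alpha(C\Pr(H_{ik})+e^{-\ell/2})$. By (\ref{eq:heavy}), its sum over $i$ is at most $C\alpha M(1+k^2)$. Taking $\alpha=1$,
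\begin{align}\label{eq:B2}
B_k\le CM(1+k^2).
\end{align}

Third, for $k\ge0$, take $\alpha=e^{-k/2}$. On the remaining part, $w_{ij}>e^{k/2}$, so that $w_{ij}\le e^{-k/2}w_{ij}^2$. From (\ref{eq:luck}),
\begin{align}\label{eq:B3}
B_k\le CM(1+k^2)(1+e^y)e^{-k/2}.
\end{align}

We use (\ref{eq:B3}) for $k>2|y|$. If $y\le0$, we use (\ref{eq:B1}) for all other $k$. If $y>0$, we use (\ref{eq:B1}) for $k<-y$ and (\ref{eq:B2}) for $-y\le k\le2y$. In both cases, $\sum_kB_k\le CM(1+|y|)^3\min\{1,e^y\}$. Since $\ell n^{-c}\le e^{-|y|}$, summing (\ref{eq:GB}) over the block proves Lemma~\ref{lem:block}.\,$\blacksquare$

\section{Version Age under Anonymous Protocols}\label{sec:age}
We call a protocol \emph{anonymous} if the choices of an end-node depend only on the time, the seed, its own identity, and the times and headers of the packets that it has received. The protocols of Section~\ref{sec:samples} are anonymous. The version age of a protocol is the lower limit of the time average of the expected number of versions by which a uniformly chosen end-node lags. Let $X^*(n,M)$ be its infimum over anonymous protocols.

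\begin{theorem}\label{thm:age}
For fixed $\rho>0$ and $M\ge2$, as $n\to\infty$,
\begin{align}
X^*(n,M)=\Big(1+\frac1{2(M-1)}+o(1)\Big)\rho\log n .
\end{align}
\end{theorem}

\subsection{Achievability}
We use the protocol of Section~\ref{sec:clocks} with $m=M-1$ and $\tau=L+\sqrt L$. By (\ref{eq:rates}), the time to reach any fixed fraction less than $1$ of the end-nodes has mean at most $L+O(1)$ and bounded variance. Hence, $q(\tau)\to1$.

The most recently expired epoch started, on time average, $\tau+\theta/2$ time units ago. If the source did not reach a given end-node during its lifetime, we go back by $m$ epochs, and so on. These attempts use disjoint time intervals, so they add at most $\tau(1-q(\tau))/q(\tau)=o(L)$ to the expected time since the origin. As the protocol ignores version changes, its version age is at most $\rho(\tau+\theta/2)+o(L)$, where $\theta=\tau/(M-1)$.

\subsection{Converse}
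Fix $\delta\in(0,\frac14)$, let $\varepsilon=n^{-\delta/2}$, and fix a horizon $T$. At each time $t$, every end-node has an \emph{offer}, namely the header and stored packet that it would send. Let $\mathcal C_j(t)$ be the set of end-nodes offering header $j$. We call the most common header \emph{major}, breaking ties by index, and the other offered headers \emph{minor}.

For a minor header, let $b(t,j)$ be the $\lceil\varepsilon|\mathcal C_j(t)|\rceil$th latest origin among its offers. For a set $I$ of origins, define
\begin{align}
\nu(I)=\int_0^T\#\{j\text{ minor}:b(t,j)\in I\}\,dt .
\end{align}
This is the header time devoted to $I$, and its total mass is at most $(M-1)T$. The next lemma shows that wide delivery needs header time about $L$.

\begin{lemma}\label{lem:time}
Let $S\le T$, $s'=S-(1-\delta)L$, and $\max\{0,s'-L\}\le s\le s'$. With probability $1-o(1)$, uniformly in $s$, $S$, $T$ and the anonymous protocol, either $\nu((s,s'])>(1-\delta)L$, or at most $n^{1-\delta/4}$ packets with origin after $s$ are sent by time $S$.
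\end{lemma}

\begin{Proof}
The \emph{transcript} consists of the seed, the version changes, and the time, receiver and header of every packet, with the source's packets marked. It determines all offers, where a stored packet is identified by its arrival. An end-node's incoming contact can be generated by drawing first its header and then its sender, and the sender does not affect the later transcript. Thus, given the transcript, the senders of the end-node packets are independent. Each is uniform on $\mathcal C_j(t)$ with the receiver removed.

For a packet $p$ sent by an end-node in $(s,S]$, let $D(p)$ count the packets sent by time $S$ that have $p$ on their route. Given the transcript, $D(p)$ depends only on the senders of later packets. It is therefore independent of the senders of $p$ and of all earlier packets. The longest path in $(s,S]$ has $r$ or more contacts with probability at most $(n+1)(2L)^r/r!$. By the Cauchy--Schwarz inequality,
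\begin{align}\label{eq:desc}
\E\sum_pD(p)\le CnL^2 .
\end{align}

Call a packet \emph{young} if its origin is after $s$. Let $N(t)$ count the young packets sent by time $t$ whose route has no end-node packet with a major header. We bound $N(S)$ in three steps.

First, consider packets with a minor header and $b(t,j)\le s$. Less than a fraction $\varepsilon$ of the offers with this header are young, so such a packet is young with conditional probability at most $2\varepsilon$. By (\ref{eq:desc}), the young ones have expected total $D$ at most $C\varepsilon nL^2$.

Second, consider packets with a minor header and $b(t,j)>s'$. Such a packet has origin after $s'$ with conditional probability at least $\varepsilon/2$, unless its receiver is the only member of $\mathcal C_j(t)$ that offers such an origin. In that case $|\mathcal C_j(t)|\le1/\varepsilon$. These exceptional packets thus occur with rate at most $M/(\varepsilon(n-1))$, and with probability $1-o(1)$ there are none. The packets with origin after $s'$ have expected total $D$ at most $Ln^{1-\delta}$, which bounds the expected total length of the paths from the source in $(s',S]$. Hence, the non-exceptional packets of this step have expected total $D$ at most $2Ln^{1-\delta}/\varepsilon$.

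Third, let $\Gamma\subset(s,S]$ be the predictable set of times at which some minor header has $b(t,j)\in(s,s']$. Its measure satisfies $|\Gamma|\le\nu((s,s'])$. Let $Z(t)$ count the young packets whose route has all its end-node packets in $\Gamma$. Then, $Z$ increases with rate at most $1+\one_\Gamma Z$, so $\E[Z(S)e^{-|\Gamma|}]\le2L$.

Every packet counted by $N(S)$ is counted in one of these steps. By Markov's inequality, with probability $1-o(1)$, either $\nu((s,s'])>(1-\delta)L$ or $N(S)\le n^{1-\delta/3}$.

Finally, the route of any other young packet has a first end-node packet with a major header, and this packet copies one counted by $N$. A major header has at least $n/M$ offers. While $N(t-)\le n^{1-\delta/3}$, a packet with this header is such a copy with conditional probability at most $2Mn^{-\delta/3}$. By (\ref{eq:desc}), these copies have expected total $D$ at most $Cn^{1-\delta/3}L^2$. Markov's inequality completes the proof.
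\end{Proof}

We cut $[0,T]$ at the points where the distribution function of $\nu$ first reaches each multiple of $(1-\delta)L$. This gives at most $K=\lfloor(M-1)T/((1-\delta)L)\rfloor+1$ intervals, whose interiors have $\nu$-mass at most $(1-\delta)L$. Let $\xi(s')$ be the minimum of $L$ and the distance from $s'$ to the left end of its interval. The function $u\mapsto\int_0^u\min\{r,L\}\,dr$ is convex and $T/K\le L$. By Jensen's inequality,
\begin{align}\label{eq:saw}
\frac1T\int_0^T\xi(s')\,ds'\ge\frac{T}{2K}\ \xrightarrow[T\to\infty]{}\ \frac{(1-\delta)L}{2(M-1)} .
\end{align}

For $2L\le S\le T$, we apply Lemma~\ref{lem:time} to the finitely many $s$ for which $s'-s$ is a multiple of $\delta L$ in $[0,L]$. With probability $1-o(1)$, its conclusion holds for all of them, and each interval $(s,S]$ contains at least $(1-\delta)\rho(S-s)$ version changes. We choose the earliest such $s$ with $s'-s\le\xi(s')$. Unless $s'$ is a cut point, all but $o(n)$ end-nodes then hold only packets with origin at most $s$. The expected version age at almost every such time $S$ is therefore at least
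\begin{align}
(1-\delta)\rho\big((1-2\delta)L+\E[\xi(s')]\big)-o(L).
\end{align}
We average over $S$, use (\ref{eq:saw}), and let $T\to\infty$, $n\to\infty$ and $\delta\to0$, in this order. This proves Theorem~\ref{thm:age}.\,$\blacksquare$

\section{Conclusion}
We determined, up to constant factors, the best binary freshness of a fully connected Poisson gossip network for every header size $M\ge2$, when payloads can only be stored and forwarded. For $\rho<1$, matching version numbers takes $\log_2\log n+O(1)$ bits, whatever memory, clocks and identities the nodes have. For $\rho\ge1$, one bit is enough with clocks, and two bits without clocks at the end-nodes. For anonymous protocols, we also found the exact leading constant of the version age. We have not shown that this constant persists when end-nodes use their partners' identities or their own transmission times. Other open directions are to let nodes test payloads for equality, and to study topologies in which the position of a node carries information about the age of its data.

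\end{document}
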